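\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pd}{\partial}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\val}{val}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Matrix probing: \\ sharp thresholds for concentration and invertibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matrix probing fits $p$ coefficients of the inverse of a rank-$r$ operator from one application of the operator to Gaussian noise. The fit requires inverting a random $p$-by-$p$ Gram matrix $M$. Demanet et al.\ proved that $M$ concentrates when $r$ is of order $p^2 \log p$, and Chiu and Demanet reached $p \log^2 n$ in dimension $n$. We find the worst-case thresholds, including their leading constants. Let $\eta$ be the weak condition number of the basis and $\kappa$ the condition number of $\E M$. All centered trace moments of $M$ are dominated by those of a diagonal matrix of chi-square variables. As a result, $M$ is within relative distance $\eps$ of its mean from $r \sim 2\eta^2 p \log p /(\eps - \log(1+\eps))$ on. Invertibility needs no logarithm: it holds almost surely when $r \geq 2\kappa\eta^2 p$. Neither constant $2$ can be lowered. A constant factor above the second threshold, the condition number of $M$ is at most $\kappa \, p^{O(\log p)}$ with high probability.
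\end{abstract}

\section{Introduction}

\subsection{Problem setup: randomized fitting}

Let $H$ be a symmetric $n$-by-$n$ matrix of rank $r$ that is expensive to apply, such as the Hessian of a wave-based imaging problem. Demanet, L\'etourneau, Boumal, Calandra, Chiu and Snelson \cite{Probing} precondition $H$ with a combination $\sum_{i=1}^p c_i B_i$ of known matrices. They draw a noise vector $y \sim N(0,I_n)$, compute $Hy$, and fit the $c_i$ by least squares so that $\sum_i c_i B_i H y$ reproduces $y$, projected onto the range of $H$. With
\[
A_i = B_i H, \qquad X = X(y) = [\, A_1 y, \ \ldots, \ A_p y \,],
\]
the matrix of the normal equations and its mean are
\[
M = X^T X, \qquad G = \E M, \qquad G_{ij} = \tr(A_i^T A_j).
\]

Two numbers measure the quality of the basis. One is the condition number $\kappa$ of $G$. The other is the weak condition number $\eta$, the least number for which
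\[
\| A_i \| \leq \frac{\eta}{\sqrt{r}} \, \| A_i \|_F, \qquad i = 1, \ldots, p,
\]
in spectral and Frobenius norms.\footnote{The definition in \cite{Probing} is printed with $HB_i$, but $B_iH$ is the product that enters $M$ and the proof given there. The theorem there also assumes that $H$ lies in the span of the $B_i$. We do not need this.} The main theorem of \cite{Probing} states that, for $0 < \eps \leq 1$,
\begin{equation}\label{eq:old}
r \geq 160 \, \eta^4 \eps^{-2} p^2 \log p \quad \Longrightarrow \quad \Pr\big( \| M - G \| < \eps \| G \| \big) \geq 1 - 2p^{-8}.
\end{equation}
Invertibility of $M$ is deduced from it by taking $\eps < 1/\kappa$.

\subsection{How many parameters can be fitted}

We show that concentration and invertibility occur at two different thresholds. Put
\[
k = \frac{r}{\eta^2 p}, \qquad \psi(\eps) = \eps - \log(1+\eps).
\]
The number $k$ is the effective rank available per parameter.

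\begin{itemize}
\item {\bf Concentration} (Theorem \ref{thm:conc}). For all $\eps > 0$,
\[
\Pr\big( \| M - G \| \geq \eps \| G \| \big) \leq 2p \, e^{-k \psi(\eps)/2}.
\]
This comes from a moment inequality for which equality is attained. The resulting threshold $r \sim 2\eta^2 p \log p / \psi(\eps)$ has the best possible constant for every fixed $\eps$.

\item {\bf Invertibility} (Theorem \ref{thm:inv}). If $r \geq 2\kappa\eta^2 p$, then $M$ is invertible with probability one. Counting equations would suggest the constant $1$, but there are bases with $\kappa = \eta = 1$ and $r = (2 - o(1))p$ for which $M$ is always singular.

\item {\bf Conditioning without the logarithm} (Theorem \ref{thm:cond}). If $r \geq (2+\gamma)\kappa\eta^2 p$ with $\gamma > 0$ fixed, then $\lambda_{\min}(M) \geq \lambda_{\min}(G) \, p^{-O(\log p)}$ with probability at least $1 - 1/p$. We do not know whether the order of this exponent is optimal.
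\end{itemize}

None of the bounds involves the ambient dimension $n$. Section \ref{sec:examples} contains the examples that show sharpness, and Section \ref{sec:theory} contains the proofs.

\subsection{Previous work}

The authors of \cite{Probing} expected that $r/\log^2 r$ parameters could be fitted. Chiu and Demanet \cite{ChiuDemanet} confirmed this in the full-rank setting: using the noncommutative Khintchine inequality, they obtained concentration when $n$ is of order $p \log^2 n$, for fixed $\kappa$ and $\eta$. The logarithms disappear if \emph{every} matrix in the span of the $A_i$ has numerical rank of order $r$, by a net argument or by the chaos bounds of \cite{KMR}. That assumption is much stronger than a bound on $\eta$, as Section \ref{sec:ex1} shows.

\bigskip

Since $X$ is a Gaussian matrix with correlated entries, general matrix concentration also applies. The inequalities of Bandeira, Boedihardjo and van Handel \cite{BBvH} control both ends of its spectrum, at the price of powers of $\log n$. Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang \cite{Fock} recently sharpened the norm bound. When $G = I$, their Theorem 1.6 gives $\E \| X \| \leq 1 + O(\eps)$ for $k \gtrsim \eps^{-3} \log(n+p)$. These bounds do not identify the constant in the threshold, and they give no lower bound on $M$ when $k$ stays bounded.

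\bigskip

The closest precedent for Theorem \ref{thm:conc} is the extremum principle of Brailovskaya and van Handel \cite{Extremal}. It says that block-diagonal models maximize the moments of Gaussian matrices with \emph{independent} entries. Here the correlations are arbitrary and the Gram matrix is centered. Estimating Wick pairings one at a time goes back to Haagerup and Thorbj{\o}rnsen \cite{HT} and Buchholz \cite{Buchholz}. Bounding a sum indexed by a graph by sweeping from an input to an output is an idea of Mingo and Speicher \cite{MS}, and the vertex orderings involved are the $st$-numberings of \cite{LEC}. What we add is an $st$-numbering adapted to the cycles of the pairing, which produces exactly the chi-square weights.

\bigskip

Families for which $M$ is always singular are called locally linearly dependent; see \cite{BS, dSP}. Bre\v{s}ar and \v{S}emrl \cite{BS} show that their span contains a nonzero matrix of rank less than $p$. With only $\kappa$ and $\eta$ at hand, this criterion requires $r$ of order $p^2$. Our proof of Theorem \ref{thm:inv} uses tangent spaces to matrices of fixed rank, a device that Cohen and Moshkovitz \cite{CM} used to bound the slice rank of tensors. The example of Section \ref{sec:ex2} rests on the known fact that a symmetric matrix is not determined by fewer products than it has columns; see \cite{HalikiasTownsend}. Theorem \ref{thm:cond} uses a vector-valued form of an anticoncentration lemma of Kane \cite{Kane}.

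\section{Worst-case examples}\label{sec:examples}

In both examples $H = I$ and $n = r$, so that $A_i = B_i$.

\subsection{Independent blocks}\label{sec:ex1}

Let $p$ be a power of two, and let $(h_{il})$ be a $p$-by-$p$ Hadamard matrix whose first row consists of ones. Take integers $k \geq 2$ and $r \geq pk$. Let $P_1, \ldots, P_p$ project onto disjoint blocks of $k$ coordinates, and set
\[
B_i = \sum_{l=1}^p h_{il} P_l .
\]
Then $G = pk \, I$, $\kappa = 1$ and $\eta^2 = r/(pk)$, so $k$ has the same meaning as above. When $r = pk$, all the $B_i$ are orthogonal matrices and $B_1 = H$.

We have $M_{ij} = \sum_l h_{il} h_{jl} \| P_l y \|^2$. Hence the eigenvalues of $M/\|G\|$ are $p$ independent copies of $\chi^2_k/k$. With $a = k/2 \geq 1$ and $s = a(1+\eps)$, Stirling's bound $\Gamma(a) \leq e^{1/12} \sqrt{2\pi/a} \, (a/e)^a$ gives
\[
\Pr\big( \chi^2_k \geq k(1+\eps) \big) = \int_s^\infty \frac{u^{a-1} e^{-u}}{\Gamma(a)} \, du \geq \frac{s^{a-1} e^{-s}}{\Gamma(a)} \geq \frac{e^{-k\psi(\eps)/2}}{2(1+\eps)\sqrt{k}}.
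\]
By independence,
\begin{equation}\label{eq:lower}
\Pr\big( \| M - G \| < \eps \| G \| \big) \leq \exp\left( - \frac{p \, e^{-k\psi(\eps)/2}}{2(1+\eps)\sqrt{k}} \right).
\end{equation}
Fix $\eps > 0$ and $0 < \gamma < 2$. If $r \leq (2-\gamma) \eta^2 p \log p/\psi(\eps)$, the right-hand side tends to zero as $p \to \infty$, so concentration fails. Note also that for fixed $k$ the smallest eigenvalue of $M/\|G\|$ is of order $p^{-2/k}$.

\subsection{Symmetric blocks}\label{sec:ex2}

Let $q = 2^j$. The $q^2$ Kronecker products of $j$ factors taken from
\[
\begin{pmatrix} 1 & 0 \\ 0 & 1 \end{pmatrix}, \quad
\begin{pmatrix} 1 & 0 \\ 0 & -1 \end{pmatrix}, \quad
\begin{pmatrix} 0 & 1 \\ 1 & 0 \end{pmatrix}, \quad
\begin{pmatrix} 0 & 1 \\ -1 & 0 \end{pmatrix}
\]
are orthogonal matrices, and they are mutually orthogonal for the trace inner product. Each is symmetric or antisymmetric. The symmetric ones $S_1, \ldots, S_p$ therefore form a basis of the symmetric $q$-by-$q$ matrices, and $p = q(q+1)/2$. Set
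\[
B_i = I_{q-1} \otimes S_i, \qquad r = q(q-1).
\]
Then $\kappa = \eta = 1$, and $H$ is one of the $B_i$.

Cut any $y \in \reals^r$ into $q-1$ vectors of $\reals^q$, and let $w \neq 0$ be orthogonal to all of them. Expanding $ww^T = \sum_i v_i S_i$ gives $v \neq 0$ with $X(y) v = 0$. So $M$ is singular for every $y$, although
\[
\frac{r}{\kappa \eta^2 p} = 2 \, \frac{q-1}{q+1} \longrightarrow 2 .
\]

\section{Theory}\label{sec:theory}

From here on, $A_1, \ldots, A_p$ may be any real matrices of the same size with $n$ columns, not all zero. For $v \in \reals^p$ we write $A_v = \sum_i v_i A_i$, so that $X(y) v = A_v y$ and $\| A_v \|_F^2 = v^T G v$. For an orthogonal projector $P$ we write $P^\perp = I - P$. Let
\[
L = \| G \|, \qquad \lambda = \lambda_{\min}(G), \qquad
\rho = \Big\| \sum_i A_i A_i^T \Big\|, \qquad \tau = \Big\| \sum_i A_i^T A_i \Big\| .
\]
The numbers $r$ and $\eta$ are used only to bound $\rho$ and $\tau$. Since $\| A_i \|^2 \leq \eta^2 G_{ii}/r \leq \eta^2 L/r$,
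\begin{equation}\label{eq:rhotau}
\max(\rho, \tau) \leq \frac{\eta^2 p}{r} \, L = \frac{\kappa \eta^2 p}{r} \, \lambda ,
\end{equation}
where the last form assumes $\lambda > 0$.

When $\lambda > 0$ we can also \emph{whiten} the family, by replacing $A_i$ with $\sum_j (G^{-1/2})_{ij} A_j$. This turns $M$ into $G^{-1/2} M G^{-1/2}$ and $G$ into $I$. The new value of $\rho$ is at most $\rho/\lambda$, because for every vector $u$
\[
\sum_{j,l} (G^{-1})_{jl} \langle A_j^T u, A_l^T u \rangle \leq \lambda^{-1} \sum_j \| A_j^T u \|^2 .
\]
Likewise the new value of $\tau$ is at most $\tau/\lambda$.

\subsection{Concentration of $M$}

For real $k > 0$, let $\chi^2_k$ denote a gamma variable of shape $k/2$ and scale $2$.

\begin{theorem}\label{thm:conc}
Assume that $\max(\rho,\tau) \leq L/k$, which holds for $k = r/(\eta^2 p)$. Put $Z = (M - G)/L$ and $\xi = \chi^2_k/k - 1$. For every integer $m \geq 1$,
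\begin{equation}\label{eq:moments}
| \E \tr Z^m | \leq p \, \E \xi^m ,
\end{equation}
and for every $\eps > 0$,
\begin{equation}\label{eq:tail}
\Pr\big( \| M - G \| \geq \eps \| G \| \big) \leq 2p \, e^{-k \psi(\eps)/2}.
\end{equation}
\end{theorem}

We record the consequences first. The family of Section \ref{sec:ex1} gives equality in (\ref{eq:moments}) for all $m$ at once. By (\ref{eq:tail}), we have $\| M - G \| < \eps \| G \|$ with probability at least $1 - \delta$ when
\begin{equation}\label{eq:threshold}
r \geq \frac{2 \eta^2 p \log(2p/\delta)}{\psi(\eps)} ,
\end{equation}
and (\ref{eq:lower}) shows that the constant $2$ in front is optimal. For $\eps \leq 1$ we have $\psi(\eps) \geq (1 - \log 2) \eps^2$, so the hypothesis of (\ref{eq:old}) can be replaced by
\[
r \geq 59 \, \eta^2 \eps^{-2} \, p \log p .
\]
Finally, apply the theorem to the whitened family. If $r$ is at least $\kappa$ times the right-hand side of (\ref{eq:threshold}), then $(1-\eps) G \preceq M \preceq (1+\eps) G$ with probability at least $1-\delta$.

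\begin{proof}[Proof of Theorem \ref{thm:conc}]
Both sides of (\ref{eq:moments}) vanish for $m = 1$, so let $m \geq 2$. View the family as a tensor $\mathcal{A}_{iab} = (A_i)_{ab}$, with a \emph{parameter} index $i$, a \emph{row} index $a$ and a \emph{noise} index $b$. Then
\[
(M - G)_{ij} = \sum_{a,b,b'} \mathcal{A}_{iab} \, \mathcal{A}_{jab'} \, (y_b y_{b'} - \delta_{bb'}).
\]
Wick's formula for centered products gives
\begin{equation}\label{eq:wick}
\E \tr (M - G)^m = \sum_\pi \val(\pi),
\end{equation}
where $\pi$ runs over the pairings of $\{1, \ldots, 2m\}$ that contain none of the pairs $\{2j-1, 2j\}$.

To define $\val(\pi)$, form the multigraph on $\{1, \ldots, 2m\}$ with row edges $\{2j-1, 2j\}$, parameter edges $\{2j, 2j+1\}$ (modulo $2m$), and the pairs of $\pi$ as noise edges. Each vertex meets one edge of each kind. Attach an index to each edge and a copy of $\mathcal{A}$ to each vertex, multiply the copies, and sum over all indices. The result is $\val(\pi)$.

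The row and noise edges partition the vertices into cycles of length at least four. Below, ``cycle'' always means one of these, and $c(\pi)$ is their number.

\begin{lemma}\label{lem:order}
The vertices can be ordered so that
\begin{enumerate}
\item[(a)] every vertex except the first and the last has an earlier neighbor and a later neighbor;
\item[(b)] on each cycle, all vertices but two lie between their two neighbors on that cycle.
\end{enumerate}
\end{lemma}

\begin{proof}
Given distinct vertices $x, x'$ of a cycle, we order the cycle \emph{from $x$ to $x'$} as follows. List $x$, then the interior vertices of one arc from $x$ to $x'$ in their order along the arc, then those of the other arc in the same manner, then $x'$. Every vertex other than $x$ and $x'$ lies between its two neighbors on the cycle.

Start by ordering one cycle in this way. Suppose that a union $U$ of cycles has been ordered so that (a) and (b) hold within $U$, and that some cycle remains. The closed walk $1, 2, \ldots, 2m, 1$ visits all vertices, repeats no edge, and changes cycles only along parameter edges. Follow it from a point where it leaves $U$ until it first returns, and erase the detours that come back to a cycle already visited. This yields distinct cycles $C_1, \ldots, C_\ell$ outside $U$, with $\ell \geq 1$, and distinct parameter edges $e_0, \ldots, e_\ell$. The edge $e_0$ joins some $u \in U$ to $C_1$, the edge $e_j$ joins $C_j$ to $C_{j+1}$ for $0 < j < \ell$, and $e_\ell$ joins $C_\ell$ to some $w \in U$.

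A vertex meets only one parameter edge, so these edges have distinct endpoints. In particular $u \neq w$. After reversing the chain if necessary, $u$ precedes $w$. Order each $C_j$ from the endpoint of $e_{j-1}$ to the endpoint of $e_j$, and insert $C_1, \ldots, C_\ell$ consecutively just after $u$.

The old vertices keep their relative order, and the first and last vertices do not change. The initial vertex of $C_j$ has later neighbors on $C_j$ and an earlier neighbor through $e_{j-1}$. The final vertex of $C_j$ has earlier neighbors on $C_j$ and a later neighbor through $e_j$. So (a) and (b) hold for the larger union, and we repeat until no cycle remains.
\end{proof}

A \emph{flattening} of $\mathcal{A}$ is the matrix that has one of the three indices on one side and the remaining two on the other. Its spectral norm is $\sqrt{L}$, $\sqrt{\rho}$ or $\sqrt{\tau}$, according to whether the lone index is the parameter, row or noise index.

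Order the vertices as in Lemma \ref{lem:order}. Let $\Psi_j$ be the tensor obtained by multiplying the first $j$ copies of $\mathcal{A}$ and summing over the edges between them. Its free indices are the edges that lead to later vertices. We have
\[
\| \Psi_1 \|_F = \| \mathcal{A} \|_F = \sqrt{\tr G}, \qquad |\val(\pi)| \leq \| \Psi_{2m-1} \|_F \, \sqrt{\tr G}.
\]
For $1 < j < 2m$, property (a) says that the $j$-th vertex has one edge pointing backward and two forward, or the reverse. Thus $\Psi_j$ is obtained from $\Psi_{j-1}$ by applying a flattening of $\mathcal{A}$ tensored with an identity, and the Frobenius norm grows by at most the spectral norm of that flattening.

The lone index is the parameter index exactly when the row and noise edges point the same way, that is, at the exceptional vertices of (b). There are $2c(\pi)$ of those, and they include the first and the last vertex. So $2c(\pi) - 2$ steps cost $\sqrt{L}$ each, and the other $2m - 2c(\pi)$ steps cost at most $\sqrt{L/k}$ each. Since $\tr G \leq pL$,
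\begin{equation}\label{eq:val}
|\val(\pi)| \leq \tr G \cdot L^{c(\pi) - 1} (L/k)^{m - c(\pi)} \leq p \, L^m \, k^{c(\pi) - m}.
\end{equation}

For integer $k$, apply (\ref{eq:wick}) to the family consisting of the single matrix $I_k$. Each cycle contributes a factor $k$, so
\[
\E (\chi^2_k - k)^m = \sum_\pi k^{c(\pi)} .
\]
Both sides are polynomials in $k$, hence they agree for all real $k > 0$. Summing (\ref{eq:val}) over $\pi$ now proves (\ref{eq:moments}).

\bigskip

The last identity also shows that all moments of $\xi$ are nonnegative. For $0 < \theta < k/2$, expanding in power series and using (\ref{eq:moments}) for even $m$ gives
\[
\E \tr \cosh(\theta Z) \leq p \, \E \cosh(\theta \xi) \leq p \, \E e^{\theta \xi} = p \, e^{-\theta} (1 - 2\theta/k)^{-k/2}.
\]
If $\| Z \| \geq \eps$, then $\tr \cosh(\theta Z) \geq e^{\theta \eps}/2$. Markov's inequality with $\theta = k\eps/(2+2\eps)$ yields (\ref{eq:tail}).
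\end{proof}

\subsection{Invertibility of $M$}

When $k$ is small compared with $\log p$, the matrix $M$ need not be close to its mean. Its invertibility must then be proved by other means.

\begin{theorem}\label{thm:inv}
Assume that $\lambda > 0$ and $\rho + \tau \leq \lambda$, which holds when $r \geq 2 \kappa \eta^2 p$. Then $M$ is invertible with probability one.
\end{theorem}

In particular, if a matrix $\sum_i c_i B_i$ is known to map $Hy$ to a given vector, then this single equation almost surely determines all $p$ coefficients. By Section \ref{sec:ex2}, the constant $2$ cannot be replaced by a smaller one.

The proof uses the following lemma, which says that a $d$-dimensional space of matrices $A_u$ cannot be confined to much fewer than $d$ rows and columns.

\begin{lemma}\label{lem:slice}
Let $u_1, \ldots, u_d \in \reals^p$ be orthonormal, and let $\Pi$ and $Q$ be orthogonal projectors of rank at most $t$. Then
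\[
\sum_{l=1}^d \| \Pi^\perp A_{u_l} Q^\perp \|_F^2 \geq \lambda d - (\rho + \tau) t .
\]
\end{lemma}

\begin{proof}
For each $l$,
\[
\lambda \leq \| A_{u_l} \|_F^2 \leq \| \Pi A_{u_l} \|_F^2 + \| A_{u_l} Q \|_F^2 + \| \Pi^\perp A_{u_l} Q^\perp \|_F^2 .
\]
Completing the $u_l$ to an orthonormal basis gives
\[
\sum_l \| \Pi A_{u_l} \|_F^2 \leq \sum_i \| \Pi A_i \|_F^2 = \tr\Big( \Pi \sum_i A_i A_i^T \Big) \leq \rho t .
\]
In the same way, $\sum_l \| A_{u_l} Q \|_F^2 \leq \tau t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:inv}]
Since $\det M$ is a polynomial in $y$, it is enough to show that it does not vanish identically. Suppose that it does. Near a point where $X(y)$ has maximal rank, Cramer's rule provides a smooth vector $v(y) \neq 0$ with $X(y) v(y) = 0$. Let $W$ be the Jacobian matrix of $v$. Differentiating this identity gives
\begin{equation}\label{eq:tangent}
A_v + X W = 0 .
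\end{equation}

In the domain of $v$, choose a point $y_0$ at which the rank $t$ of $A_{v(y)}$ is maximal. The rank equals $t$ near $y_0$, so the projectors $\Pi(y)$ and $Q(y)$ onto the column and row spaces of $A_{v(y)}$ are smooth there. Differentiate $\Pi^\perp A_v = 0$ in a direction $h$, and multiply on the right by $Q^\perp$. Since $A_v Q^\perp = 0$, we obtain $\Pi^\perp A_{Wh} Q^\perp = 0$.

Now work at $y_0$. Let $K \subset \reals^p$ be spanned by $v$ and the range of $W$, and let $d = \dim K$. We have just shown that $\Pi^\perp A_u Q^\perp = 0$ for all $u \in K$. By (\ref{eq:tangent}) the range of $A_v$ lies in $XK$, and $Xv = 0$, so $t \leq d - 1$. Lemma \ref{lem:slice}, applied to an orthonormal basis of $K$, gives
\[
0 \geq \lambda d - (\rho + \tau)(d-1) \geq \lambda ,
\]
a contradiction.
\end{proof}

\subsection{Conditioning of $M$ without the logarithm}

The preceding argument can be made quantitative when there is some slack in the hypothesis.

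\begin{theorem}\label{thm:cond}
For every $0 < \sigma < 1$ there is a number $C(\sigma)$ with the following property. Assume that $p \geq 2$, $\lambda > 0$ and $\rho + \tau \leq \sigma \lambda$. The last condition holds when $r \geq 2\kappa\eta^2 p/\sigma$. Then for all $0 < \delta < 1$, with probability at least $1 - \delta$,
\[
\lambda_{\min}(M) \geq \lambda \, (\delta/p)^{C(\sigma) \log p}.
\]
\end{theorem}

By Markov's inequality, $\| M \| \leq \tr M \leq pL/\delta$ with probability at least $1 - \delta$. Taking $\delta = 1/(2p)$, the condition number of $M$ is therefore at most $\kappa \, p^{O(\log p)}$ with probability at least $1 - 1/p$.

The proof replaces the kernel vector by an approximate one, and ranks by counts of singular values above a threshold. We need to know that a small rational function usually has a small derivative. The scalar polynomial case of the next lemma is due to Kane \cite{Kane}; we include the full proof. The symbol $\nabla F$ denotes the array of all partial derivatives of $F$, and $\| \cdot \|_F$ is the Euclidean norm of an array.

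\begin{lemma}\label{lem:kane}
Let $F = \Phi/\phi$, where $\Phi$ is a polynomial on $\reals^n$ with values in a Euclidean space, $\phi$ is a positive polynomial, and both have degree at most $d$, with $d \geq 1$. There is an absolute constant $C$ such that, for all $T > 0$,
\[
\Pr\big( \| \nabla F(y) \|_F > T \| F(y) \|_F \big) \leq C d^2/T .
\]
\end{lemma}

\begin{proof}
Let $q$ be a scalar polynomial of degree at most $d$, and let $h$ be an independent copy of $y$. We claim that
\begin{equation}\label{eq:scalar}
\Pr\big( |\pd_h q(y)| > T |q(y)| \big) \leq 8d^2/T .
\end{equation}
We may assume $T \geq 2d$. Put $f(\alpha) = q(y \cos\alpha + h \sin\alpha)$. By rotation invariance of the pair $(y,h)$, the probability in (\ref{eq:scalar}) is the expected fraction of angles $\alpha$ at which $|f'| > T|f|$. Unless $f$ vanishes identically, it equals $e^{-id\alpha}$ times a nonzero polynomial in $e^{i\alpha}$ with at most $2d$ roots $\zeta$. Then $|f'/f| \leq d + \sum_\zeta |e^{i\alpha} - \zeta|^{-1}$. So $|f'| > T|f|$ forces $e^{i\alpha}$ to lie within $4d/T$ of a root. Each root accounts for at most a fraction $4d/T$ of the circle, which proves (\ref{eq:scalar}).

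Next take $q = \langle g, \Phi \rangle$, with $g$ an independent standard Gaussian vector. Fix $y$ such that $\| \nabla \Phi \|_F > T \| \Phi \|_F$. The bilinear form $\pd_h q$ in $(g,h)$ has second moment $\| \nabla\Phi \|_F^2$ and fourth moment at most $9 \| \nabla\Phi \|_F^4$. By the Paley--Zygmund inequality, $|\pd_h q| \geq \| \nabla\Phi \|_F/2$ with probability at least $1/16$. Also $|q| > 3 \| \Phi \|_F$ with probability less than $1/32$. Hence $|\pd_h q| > (T/6) |q|$ with probability at least $1/32$. Integrating over $y$, and using (\ref{eq:scalar}) for each $g$, proves the lemma for $\Phi$.

Finally, apply this to $\Phi$ and to $\phi$ with $T/2$ in place of $T$, and use the identity $\nabla F = \nabla\Phi/\phi - F \otimes \nabla\phi/\phi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cond}]
After whitening, we may assume that $G = I$ and $\rho + \tau \leq \sigma$. Let $J$ be the least integer with
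\[
\Big( \frac{1+\sigma}{2\sigma} \Big)^J > p ,
\]
so that $1 \leq J = O_\sigma(\log p)$. Set
\[
T = C_0 \, p^6/\delta, \qquad \theta_j = T^{-2-4j}, \qquad z = \theta_J^2 .
\]
Here $C_0$ depends only on $\sigma$. It is large enough for the union bound below, and such that $T \geq 5\sqrt{p}$ and $T^{-2} \leq (1-\sigma)/2$. It suffices to show that $\lambda_{\min}(M) > z$ with probability at least $1 - \delta$.

\bigskip

\emph{A good event.} For each standard basis vector $e$ of $\reals^p$, define the following functions of $y$:
\[
v = z (M + zI)^{-1} e, \qquad W = \nabla v, \qquad V = \nabla (Xv) = A_v + XW,
\]
\[
S_j = 4\theta_j^2 \, (WW^T + 4\theta_j^2 I)^{-1} W, \qquad 1 \leq j \leq J .
\]
The Jacobian $W$ is $p$-by-$n$. By Cramer's rule, each of these functions is a quotient of polynomials of degree $O(p^2)$, with a positive scalar denominator. The singular value decompositions of $X$ and $W$ show that $\| Xv \| \leq \sqrt{z}$ and $\| S_j \|_F \leq \sqrt{p} \, \theta_j$ for all $y$.

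Apply Lemma \ref{lem:kane} to $Xv$, $V$ and the $S_j$, for every $e$, and recall that $\E \| X \|_F^2 = p$. Outside an event of probability $O((J+2) p^5/T) + p/T^2 \leq \delta$, we have for all $e$ and $j$
\begin{equation}\label{eq:good}
\| X \|_F \leq T, \quad \| V \|_F \leq T \sqrt{z}, \quad \| \nabla V \|_F \leq T^2 \sqrt{z}, \quad \| \nabla S_j \|_F \leq T \sqrt{p} \, \theta_j .
\end{equation}
Fix a point $y$ where (\ref{eq:good}) holds, and suppose that $\lambda_{\min}(M) \leq z$ there. Then $\| z (M + zI)^{-1} \| \geq 1/2$, so we can choose $e$ such that $\| v \| \geq 1/(2\sqrt{p})$.

Let $t_j$ be the number of singular values of $W$ that exceed $\theta_j$. Since $\| A_v \|_F = \| v \|$ and $\sqrt{z} \leq T^{-6}$,
\[
T \| W \| \geq \| XW \|_F \geq \| v \| - \| V \|_F \geq \frac{1}{2\sqrt{p}} - T^{-5} > \frac{1}{T} .
\]
Thus $t_0 \geq 1$. We will show that the $t_j$ grow geometrically.

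\bigskip

\emph{The derivative of $W$.} Fix $1 \leq j \leq J$ and write $\theta = \theta_j$. Let $P$ and $Q$ project onto the left and right singular vectors of $W$ whose singular values exceed $\theta$. These projectors are evaluated at our point and are never differentiated. Put
\[
R = 4\theta^2 (WW^T + 4\theta^2 I)^{-1}, \qquad R' = 4\theta^2 (W^TW + 4\theta^2 I)^{-1}, \qquad N = \frac{RW}{2\theta}.
\]
Differentiating $S_j = RW$ with respect to the coordinate $y_b$ gives
\[
\pd_b S_j = R \, (\pd_b W) \, R' - N \, (\pd_b W)^T N .
\]
The matrix $R$ commutes with $P$, and $R'$ commutes with $Q$. On the ranges of $P^\perp$ and $Q^\perp$ respectively, their eigenvalues are at least $4/5$. The matrix $N_0 = P^\perp N = N Q^\perp$ has norm at most
\[
\max_{0 \leq s \leq \theta} \frac{2\theta s}{s^2 + 4\theta^2} = \frac{2}{5} .
\]
With $Y_b = P^\perp (\pd_b W) Q^\perp$, we get $P^\perp (\pd_b S_j) Q^\perp = R Y_b R' - N_0 Y_b^T N_0$. Hence $\| \pd_b S_j \|_F \geq (\frac{16}{25} - \frac{4}{25}) \| Y_b \|_F$, and (\ref{eq:good}) gives
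\begin{equation}\label{eq:Y}
\Big( \sum_b \| Y_b \|_F^2 \Big)^{1/2} \leq 3 \, T \sqrt{p} \, \theta .
\end{equation}

\bigskip

\emph{Growth of the $t_j$.} Let $\Pi$ project onto the range of $XP$. Both $\Pi$ and $Q$ have rank at most $t_j$, and $\Pi^\perp X = \Pi^\perp X P^\perp$. Let $e_b$ be the $b$-th basis vector of $\reals^n$. Differentiating $V = A_v + XW$ gives $\pd_b V = A_{We_b} + X(e_b) W + X \pd_b W$, so
\[
\Pi^\perp A_{W e_b} Q^\perp = \Pi^\perp (\pd_b V) Q^\perp - \Pi^\perp X(e_b) W Q^\perp - \Pi^\perp X Y_b .
\]
Take the square root of the sum over $b$ of the squared Frobenius norms. The first term on the right contributes at most $T^2 \sqrt{z} \leq T^2 \theta$. The second contributes at most $\| W Q^\perp \|_F \leq \sqrt{p} \, \theta$, because $\sum_b X(e_b)^T X(e_b) = G = I$. The third contributes at most $3T^2 \sqrt{p} \, \theta$, by (\ref{eq:good}) and (\ref{eq:Y}). As $T \geq 5\sqrt{p}$,
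\[
\sum_b \| \Pi^\perp A_{W e_b} Q^\perp \|_F^2 \leq T^6 \theta_j^2 = T^{-2} \theta_{j-1}^2 .
\]

Let $s_l$ be the singular values of $W$, and $u_l$ its left singular vectors. The left-hand side above equals $\sum_l s_l^2 \, \| \Pi^\perp A_{u_l} Q^\perp \|_F^2$. Keep only the $t_{j-1}$ terms with $s_l > \theta_{j-1}$ and apply Lemma \ref{lem:slice}. This gives
\[
t_{j-1} - \sigma t_j \leq T^{-2} \leq \frac{1-\sigma}{2} .
\]
Since $t_{j-1} \geq t_0 \geq 1$, it follows that $t_j \geq \frac{1+\sigma}{2\sigma} \, t_{j-1}$. After $J$ steps we reach $t_J > p$, which is impossible because $W$ has $p$ rows. Therefore $\lambda_{\min}(M) > z = T^{-4-8J}$ whenever (\ref{eq:good}) holds.
\end{proof}

\subsection{Other probes}

Three variants follow directly from the results above.

\begin{itemize}
\item Using $s$ independent noise vectors amounts to replacing $A_i$ by $I_s \otimes A_i$. This multiplies $G$ by $s$ and leaves $\rho$ and $\tau$ unchanged. All three theorems then hold with $sr$ in place of $r$.

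\item Suppose that the $B_i$ are complex and $y$ is real. The real form of $X$ is generated by $2p$ real matrices, which stack $\operatorname{Re} A_i$ on $\operatorname{Im} A_i$, and $-\operatorname{Im} A_i$ on $\operatorname{Re} A_i$. They have the same Frobenius norms as the $A_i$ and no larger spectral norms. All three theorems hold for $M = X^* X$, with $2p$ in place of $p$.

\item Let $\tilde{Z}$ be the matrix $Z$ computed from the signs of the entries of $y$. Since $\E |y_b y_{b'}| = 2/\pi$ for $b \neq b'$, the conditional expectation of $Z$ given these signs is $(2/\pi) \tilde{Z}$. By Jensen's inequality for the convex function $\tr \cosh$, the bound (\ref{eq:tail}) holds for random sign vectors with $\psi(2\eps/\pi)$ in place of $\psi(\eps)$.
\end{itemize}

\section{Conclusion}

Under the hypotheses of \cite{Probing}, one Gaussian probe identifies a number of parameters proportional to the rank. Only the closeness of $M$ to its mean costs a logarithm. The worst case for concentration is a family of independent blocks, and the constant $2$ for invertibility is forced by a family of symmetric blocks.

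One gap remains. When $r/(\kappa\eta^2 p)$ is a constant larger than $2$, Theorem \ref{thm:cond} bounds the condition number of $M$ by $\kappa \, p^{O(\log p)}$, whereas the example of Section \ref{sec:ex1} only makes it polynomial in $p$. We leave open whether a polynomial bound always holds.

\end{document}
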